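# How Coarse a Partition Can Make Trajectory Equivalence Coincide with Bisimulation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how finely the states of a finite Markov Decision Process must be observed for trajectory equivalence to coincide with bisimulation. States are seen through a partition, which may be chosen with full knowledge of the model. We show that for $n$ states the worst-case number of blocks needed is $n^{1/3}$, up to polylogarithmic factors. If trajectory equivalence is applied twice, as in the iteration of Castro *et al.* [2009], the exponent becomes $1/5$. For any fixed number $r\ge3$ of rounds, we place it between $1/(3r-1)$ and $1/(2r+1)$. When the initial block is hidden, as with a deterministic sensor in a partially observable process, the exponent for distinguishing non-bisimilar initial states is $1/2$.

## 1 Introduction

Two states of a probabilistic system can be compared through their transition structure or through the trajectories they generate. The first approach leads to bisimulation [Larsen and Skou, 1991], the standard basis for state aggregation in Markov Decision Processes (MDPs) [Givan *et al.*, 2003]. The second leads to trajectory (or trace) equivalence, which refers only to what an observer can record. Whether the two agree depends on how much the observer sees.

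Castro *et al.* [2009] analyzed this dependence by letting the observer see the rewards and the blocks of a partition $\Psi$ of the states. If $\Psi$ consists of singletons, trajectory equivalence can separate bisimilar states. If $\Psi$ groups states by their immediate rewards, it can merge non-bisimilar ones. They then considered the operator $\Gamma$ that maps a partition to its trajectory equivalence, and showed that iterating it from the reward partition yields bisimulation. Thus some partition makes the two notions coincide. However, the one obtained in this way is bisimulation itself, which may have as many blocks as there are states.

In this paper we ask how far this number can be reduced. Let $K_r(n)$ be the least $k$ such that every MDP with at most $n$ states has a partition with at most $k$ blocks from which $r$ rounds of $\Gamma$ produce exactly bisimulation. The partition may depend on the whole model. We prove that, for all $n\ge2$ and $r\ge1$,

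$$
\tfrac13\,n^{1/\max\{3,\,3r-1\}}\;<\;K_r(n)\;\le\;C\,r^4\,n^{1/(2r+1)}(\ln n)^9,
$$

where $C$ is an absolute constant. In particular,

$$
K_1(n)=n^{1/3+o(1)}\qquad\text{and}\qquad K_2(n)=n^{1/5+o(1)}.
$$

So about a third of the bits needed to name a state always suffice to turn trajectory equivalence into bisimulation, and this fraction cannot be improved. For $r\ge3$ our exponents do not match. The lower bounds use one action and deterministic rewards in $\{0,1\}$. The upper bound does not depend on the number of actions, the probabilities, or the number of successors of a state. We also treat deterministic sensors in Partially Observable MDPs (POMDPs), where the corresponding worst-case number of observations is $n^{1/2+o(1)}$.

Algorithmic work on trace equivalence usually takes the state labels as given [Doyen *et al.*, 2008; Kiefer and Tang, 2020]. The choice of labels has been studied for other goals. Jungers and Blondel [2011] color a graph so that a moving agent can locate itself, and prove NP-completeness results. Chatterjee *et al.* [2018] and Konsta *et al.* [2024] synthesize sensors for reachability and reward objectives. The closest quantitative result we know is due to Bassino *et al.* [2009]: on a deterministic automaton with uniformly random accepting states, Moore's algorithm takes $O(\log n)$ rounds on average. Like them, we bound the probability of slow refinement using a forest of pairs of states. We know of no earlier bounds on the growth of $K_r(n)$.

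Sec. 2 gives the definitions and basic properties of $\Gamma$. Sec. 3 constructs the examples for the lower bound, and Sec. 4 proves the upper bound. Sec. 5 treats POMDPs, and Sec. 6 discusses what remains open.

## 2 Partitions and Trajectories

**Definition 2.1.** An **MDP** $M=\langle S,A,P,R\rangle$ has finite sets $S$ of states and $A$ of actions. Taking action $a$ in state $s$ produces, independently, a next state with distribution $P(s,a)$ and a reward with finitely supported distribution $R(s,a)$.

We identify a partition with its equivalence relation, and a coloring with the partition into color classes. Distributions over $S$ are vectors in $\mathbb R^S$, and $\delta_u$ is the point mass at $u$. For $v\in\mathbb R^S$ and $B\subseteq S$, we write $v(B)=\sum_{u\in B}v(u)$.

**Definition 2.2.** A partition $E$ is a **bisimulation** if $sEt$ implies $R(s,a)=R(t,a)$ and $P(s,a)(B)=P(t,a)(B)$ for all actions $a$ and blocks $B$. The coarsest bisimulation is denoted $\sim$. The MDP is **minimal** if $\sim$ is the identity.

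Given a partition $E$, a *trajectory* is a sequence $(B_0,x_1,B_1,\dots,x_\ell,B_\ell)$ of blocks and rewards, with $\ell\ge0$. Let $F^E_s(\theta;\beta)$ be the probability of the trajectory $\beta$ when we start in $s$ and follow the action sequence $\theta$. Here $B_0$ is the block of the initial state, so $F_s^E(\theta;B_0)=\mathbb 1[s\in B_0]$. If $\theta$ has first action $a$ and tail $\theta'$, then

$$
F^E_s(\theta;B_0,x,\beta)=\mathbb 1[s\in B_0]\;R(s,a)(x)\sum_{u}P(s,a)(u)\,F^E_u(\theta';\beta).\tag{1}
$$

**Definition 2.3.** States $s,t$ are **$E$-trajectory equivalent** if $F^E_s=F^E_t$. The resulting partition is $\Gamma(E)$. We let $K_r(M)$ be the least number of blocks of a partition $\Psi$ with $\Gamma^r(\Psi)={\sim}$, and $K_r(n)$ the maximum of $K_r(M)$ over MDPs with at most $n$ states.

The equivalence is that of Def. 3.1 in [Castro *et al.*, 2009], and $\Gamma$ is their operator. When $\Psi$ is understood, we write $E_j=\Gamma^j(\Psi)$. Thus $E_0=\Psi$, and each $E_{j+1}$ refines $E_j$.

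Suppose every block of $E$ is a union of bisimulation classes. By induction on trajectory length, (1) shows that $F^E_s$ equals the corresponding function of the class of $s$ in the quotient $M/{\sim}$. Hence $\Gamma$ commutes with lifting partitions from the quotient. In particular $\Gamma({\sim})={\sim}$, so $K_r(M)$ is well defined. Since the quotient is minimal, it suffices to prove upper bounds for minimal MDPs.

We call $v\in\mathbb R^S$ **$E$-null** if $\sum_uv(u)F^E_u=0$. These vectors form a linear space.

**Lemma 2.4.** *Let $E$ be a partition.*

1. *States $s,t$ are $\Gamma(E)$-equivalent if and only if $sEt$ and, for every action $a$, we have $R(s,a)=R(t,a)$ and $P(s,a)-P(t,a)$ is $E$-null.*
2. *An $E$-null vector sums to zero on every block of $E$, and it is null for every coarser partition.*

*Proof.* The conditions in the first claim are sufficient by (1). Conversely, suppose $F_s^E=F_t^E$. Trajectories with $\ell=0$ give $sEt$. Those with $\ell=1$, summed over $B_1$, give equal reward distributions. Summing (1) over $x$ gives the null condition.

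For the second claim, trajectories with $\ell=0$ give the zero sums. The probability of a trajectory over a coarser partition is a sum of probabilities of trajectories over $E$, and the set summed over does not depend on the initial state. $\square$

The next lemma shows that trajectories can hide a difference in transition probabilities only if three states share a block.

**Lemma 2.5.** *If an $E$-null vector has nonzero sum on some block of $\Gamma(E)$, then its support contains three states that are $E$-equivalent and pairwise $\Gamma(E)$-inequivalent.*

*Proof.* Let $v$ be the vector, and let $B$ be the block of $E$ containing the given block of $\Gamma(E)$. For a block $C$ of $\Gamma(E)$, write $F_C$ for the common value of $F^E_u$ on $C$. Considering only trajectories that begin with $B$ gives

$$
\sum_{C\subseteq B}v(C)F_C=0,\qquad \sum_{C\subseteq B}v(C)=0 .
$$

Some coefficient $v(C)$ is nonzero, so at least two are. If exactly two were, the corresponding functions $F_C$ would be equal, which is impossible. Hence at least three of these blocks meet the support of $v$. $\square$

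## 3 When Every Coarse Partition Fails

In this section there is only one action, which we omit from the notation.

**Lemma 3.1.** *The following hold in an MDP with one action.*

1. *Let $v$ be supported on states that have reward $0$ and lie in one block of $E$. If $v(S)=0$ and $\sum_uv(u)P(u)=0$, then $v$ is $E$-null.*
2. *Let $s,t$ have reward $0$ and lie in one block of $\Psi$. If $j\ge1$ and $P(s)-P(t)$ is $E_{j-1}$-null, then $sE_jt$.*

*Proof.* The first claim follows by substituting into (1). For the second, $P(s)-P(t)$ is $E_i$-null for all $i<j$ by Lemma 2.4(2). Applying Lemma 2.4(1) repeatedly gives $sE_1t,\dots,sE_jt$. $\square$

Put $h(r)=\max\{3,3r-1\}$.

**Theorem 3.2.** *For all $k,r\ge1$ there is an MDP with one action, deterministic rewards in $\{0,1\}$, and at most $(3k)^{h(r)}$ states, such that for every partition $\Psi$ with at most $k$ blocks, $\Gamma^r(\Psi)$ identifies two non-bisimilar states. Consequently, $K_r(n)>\frac13n^{1/h(r)}$.*

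*Proof.* Let $g=k$ if $r=1$, and $g=1$ otherwise.

*Construction.* The states form layers $S_{-1},S_0,\dots,S_r$. The layer $S_{-1}=\{\top,\bot\}$ consists of two absorbing states. The reward is $1$ in $\top$ and $0$ everywhere else. For $j\ge0$, states of $S_j$ move to $S_{j-1}$, and $\mu_j$ denotes the uniform distribution on $S_{j-1}$.

A *line* in $S_j$ is a set of $3k$ states $\ell_a$, indexed by distinct positive integers $a$, with

$$
P(\ell_a)=\mu_j+\varepsilon a\,w .
$$

The vector $w$, called the *direction* of the line, has sum zero and is supported on $S_{j-1}$. The layers are as follows.

- $S_0$ consists of $g$ lines with direction $\delta_\top-\delta_\bot$ and disjoint index sets.
- For $1\le j<r$, take each line of $S_{j-1}$ and each three states $\ell_a,\ell_b,\ell_c$ on it, with $a<b<c$. Add to $S_j$ a new line with indices $1,\dots,3k$ and direction
$$
w=(c-b)\delta_{\ell_a}+(a-c)\delta_{\ell_b}+(b-a)\delta_{\ell_c}.
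$$
- Take each line of $S_{r-1}$ and each two states $\ell_a,\ell_b$ on it, with $a<b$. Add to $S_r$ one state with transition distribution $(1-\varepsilon)\mu_r+\varepsilon y$, where
$$
y=\frac{b\,\delta_{\ell_a}-a\,\delta_{\ell_b}}{b-a}.
$$

We choose $\varepsilon>0$ small enough that all transition probabilities are nonnegative. Since $P(\ell_a)$ is an affine function of $a$, the vectors in the last two items satisfy

$$
w(S)=0,\qquad\sum_uw(u)P(u)=0,\qquad y(S)=1,\qquad\sum_uy(u)P(u)=\mu_{r-1}.\tag{2}
$$

Let $T=\binom{3k}{3}\le5k^3$. The number of states is

$$
2+3kg\sum_{j<r}T^j+\binom{3k}{2}gT^{r-1}\;\le\;11\cdot5^{r-1}g\,k^{3r-1}\;\le\;(3k)^{h(r)}.
$$

*States in a layer are pairwise non-bisimilar.* Distinct states of a layer have distinct transition distributions. In $S_0$ their indices differ. In the higher layers, the support of $w$ or $y$ identifies the triple or pair used, and states on the same line have different indices. Now $\top\not\sim\bot$. If the states of $S_{j-1}$ are pairwise non-bisimilar, distinct distributions on $S_{j-1}$ differ on some bisimulation class. The claim follows by induction.

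*Two states of $S_r$ are never separated in $r$ rounds.* Fix a coloring $\Psi$ with $k$ colors. Suppose the $3k$ states of a line are divided into color classes of sizes $m_1,\dots,m_k$. The numbers of monochromatic triples and pairs on that line satisfy

$$
\sum_i\binom{m_i}{3}\ge\sum_i(m_i-2)=k,\qquad\sum_i\binom{m_i}{2}\ge\sum_i(2m_i-3)=3k.\tag{3}
$$

Call a line in $S_j$ *live* if $j=0$ or its direction is $E_{j-1}$-null. Any two states of the same color on live lines of $S_j$ are $E_j$-equivalent, even if the lines differ. This is immediate for $j=0$. For $j\ge1$, their transition distributions differ by a combination of $E_{j-1}$-null directions, so Lemma 3.1(2) applies.

For $j<r-1$, a monochromatic triple on a live line of $S_j$ therefore lies in one block of $E_j$. By (2) and Lemma 3.1(1), it gives a live line of $S_{j+1}$. It follows from (3) that $S_{r-1}$ has at least $gk^{r-1}$ live lines. Hence at least $3gk^r>k^2$ states of $S_r$ come from monochromatic pairs on live lines.

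Label each such state with its own color and the color of its pair. Two distinct states $s,t$ receive the same label. Their vectors $y,y'$ are supported on a single block of $E_{r-1}$, so $y-y'$ is $E_{r-1}$-null by (2) and Lemma 3.1(1). Since $P(s)-P(t)=\varepsilon(y-y')$, Lemma 3.1(2) gives $sE_rt$. But $s\not\sim t$.

For the last assertion, take $k=\lfloor n^{1/h(r)}/3\rfloor$. If this is zero, the bound is trivial. $\square$

The reward partition of these examples has two blocks. Giving it to the observer for free therefore changes the lower bound by at most a factor of two.

## 4 Constructing a Coarse Partition

Throughout this section, $M$ is minimal and has $n\ge2$ states. Define

$$
D(s,t)=\{u:\ P(s,a)(u)\ne P(t,a)(u)\text{ for some }a\},\qquad d(s,t)=|D(s,t)|.
$$

We have $D(s,t)\subseteq D(s,z)\cup D(z,t)$ for all $z$, so $d$ satisfies the triangle inequality. Set

$$
m=\lceil7\ln n\rceil,\qquad L=\lceil2e\,m\ln n\rceil,
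$$

and call $s,t$ **close** if $d(s,t)\le m$. We first show that a few blocks suffice to separate all pairs that are not close.

**Lemma 4.1.** *There is a partition $\Phi$ with at most $4m$ blocks such that $s,t$ are close whenever $P(s,a)(B)=P(t,a)(B)$ for all actions $a$ and blocks $B$ of $\Phi$.*

*Proof.* Give the states independent uniform labels in $\{1,\dots,2m\}\times\{0,1\}$. Fix $s,t$ that are not close, and choose $m$ states of $D(s,t)$. Let $J$ be the number of distinct first coordinates they receive, and choose one of them as a representative of each such value $i$.

Condition on all first coordinates, and on all bits except those of the representatives. Let $B$ be the block labeled $(i,0)$. Flipping the bit of the representative of $i$ changes the vector $\big(P(s,a)(B)-P(t,a)(B)\big)_{a\in A}$, so at most one value of this bit makes the vector zero. No other representative affects $B$. Thus $s,t$ agree on all blocks with probability at most $\mathbb E[2^{-J}]$.

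Reveal the $m$ first coordinates one at a time. Each is new with conditional probability at least $1/2$, so $\mathbb E[2^{-J}]\le(3/4)^m\le n^{-2}$. A union bound over pairs completes the proof. $\square$

There may be quadratically many close pairs. However, their differences can all be covered by one small set per state. The next lemma is in the spirit of sparse covers [Awerbuch and Peleg, 1990], and uses exponential weights as in [McSherry and Talwar, 2007].

**Lemma 4.2.** *There are sets $U(s)\subseteq S$ of size at most $L$ such that $D(s,t)\subseteq U(s)\cup U(t)$ for every close pair $s,t$.*

*Proof.* Let $\nu_s(z)=e^{-d(s,z)/m}/Z_s$, where $Z_s$ normalizes $\nu_s$ to a distribution on $S$. The term $z=s$ shows that $Z_s\ge1$. The entropy of $\nu_s$ equals $\mathbb E_{z\sim\nu_s}[d(s,z)]/m+\ln Z_s$ and is at most $\ln n$. Hence the weights

$$
w_s(u)=\nu_s\{z:u\in D(s,z)\}
$$

satisfy $\sum_uw_s(u)=\mathbb E_{z\sim\nu_s}[d(s,z)]\le m\ln n$. So the set $U(s)=\{u:w_s(u)\ge1/(2e)\}$ has size at most $L$.

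Let $s,t$ be close, and assume by symmetry that $Z_s\ge Z_t$. The triangle inequality gives $\nu_t(z)\ge\nu_s(z)/e$ for all $z$. If $u\in D(s,t)$, then every $z$ satisfies $u\in D(s,z)$ or $u\in D(t,z)$. Therefore $w_s(u)+w_t(u)\ge1/e$, and $u$ belongs to $U(s)$ or $U(t)$. $\square$

We fix $\Phi$ and the sets $U(s)$, and write $U(X)=\bigcup_{s\in X}U(s)$.

**Definition 4.3.** A **chain** of length $p$ consists of a state $s$, called its **root**, and a sequence $\pi_1,\dots,\pi_p$ of distinct two-element subsets of $S$. These pairs must form a forest, and for every $i$ we require

$$
\pi_i\subseteq U\big(\{s\}\cup\pi_1\cup\dots\cup\pi_{i-1}\big).
$$

A partition **ties** the chain if each pair $\pi_i$ lies within a block. Different pairs may lie in different blocks.

**Lemma 4.4.** *Let $\Psi$ refine $\Phi$, let $r\ge1$, and suppose $\Gamma^r(\Psi)$ is not the identity. Then there are distinct states $s,t$ in one block of $\Psi$ such that at least one of the following holds:*

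1. *$s$ is the root of a chain of length $2r$ tied by $\Psi$;*
2. *$s$ is the root of a chain of length $2r-1$ tied by $\Psi$, whose first pair lies in a block of $\Psi$ that meets $U(t)$.*

*Proof.* By Lemmas 2.4 and 4.1, states that are $E_i$-equivalent for some $i\ge1$ have the same reward distributions and are close.

Since $M$ is minimal, $E_r$ is not a bisimulation. So there are $sE_rt$ and an action $a$ such that $P(s,a)-P(t,a)$ has nonzero sum on a block of $E_r$. This vector is $E_{r-1}$-null. By Lemma 2.5, $D(s,t)$ contains three distinct $E_{r-1}$-equivalent states $x,y,z$. They lie in $U(s)\cup U(t)$. After renaming them and possibly exchanging $s$ and $t$, we may assume $x,y\in U(s)$.

Start with root $s$ and first pair $\{x,y\}$, and extend this to a tied chain that cannot be extended further. Let $X$ consist of $s$ and the states in its pairs. Let $\sigma$ be the equivalence relation on $S$ generated by these pairs. By maximality,

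$$
\text{any two $\Psi$-equivalent states of $U(X)$ are $\sigma$-equivalent.}\tag{4}
$$

Define the *rank* of a partition to be $n$ minus its number of blocks. Since the pairs form a forest, the length of the chain is the rank of $\sigma$. Put $\sigma_i=\sigma\cap E_i$, so that $\sigma_0=\sigma$. By (4), $\sigma_i$ and $E_i$ agree on $U(X)$.

We claim that

$$
\operatorname{rank}\sigma_{i-1}\ge\operatorname{rank}\sigma_i+2\qquad(1\le i\le r-1).
$$

Indeed, $\sigma_i$ relates $x$ and $y$, so it is not a bisimulation. There are therefore distinct $\sigma_i$-equivalent states $u,u'$ and an action $b$ such that $v=P(u,b)-P(u',b)$ has nonzero sum on a block of $\sigma_i$. The states $u,u'$ belong to $X$ and are close, so $v$ is supported on $U(X)$. Hence $v$ has nonzero sum on a block of $E_i$.

Since $v$ is $E_{i-1}$-null, Lemma 2.5 gives three states of $U(X)$ that are $E_{i-1}$-equivalent and pairwise $E_i$-inequivalent. They lie in one block of $\sigma_{i-1}$ and in three different blocks of $\sigma_i$. As $\sigma_i$ refines $\sigma_{i-1}$, the claim follows.

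The chain thus has length at least $\operatorname{rank}\sigma_{r-1}+2(r-1)$. If $z\in U(s)$, then (4) puts $x,y,z$ in one block of $\sigma_{r-1}$. The length is then at least $2r$, and a prefix of the chain satisfies the first alternative. Otherwise $z\in U(t)$. The length is at least $2r-1$, and a prefix satisfies the second alternative. $\square$

It remains to find a coloring that avoids both alternatives. We color the states that occur in many chains at random, and then choose the other colors so as to remove the remaining conflicts. The splitting step is a simple form of judicious partitioning [Bollobás and Scott, 1993].

**Theorem 4.5.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $r\ge1$, every MDP with at most $n$ bisimulation classes has a partition $\Psi$ with at most*

$$
C\,r^4\,n^{1/(2r+1)}(\ln n)^9
$$

*blocks for which $\Gamma^r(\Psi)={\sim}$.*

*Proof.* The case of one class is trivial, and the bound increases with $n$. By passing to the quotient, we may assume the MDP is minimal and has $n$ states.

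Call a chain *short* if it has length $2r-1$ and *long* if it has length $2r$. In this proof we consider no other chains. Given the root and the earlier pairs, there are at most $(4rL)^2$ choices for the next pair. So each state is the root of at most $Q=2(4rL)^{4r}$ chains. Set

$$
k=\big\lceil(4r\,nQ^2)^{1/(2r+1)}\big\rceil=O\big(r^4L^4\,n^{1/(2r+1)}\big).
$$

A state is *heavy* if it occurs in the pairs of more than $k$ chains, and *light* otherwise. The pairs of a chain contain at most $4r$ states, so the set $H$ of heavy states has size at most $4r\,nQ/k$.

*Step 1: coloring the heavy states.* Color $H$ independently and uniformly with $k$ colors. A chain *survives* if all its pairs lie in $H$ and the coloring ties it. Since its pairs form a forest, a chain of length $p$ survives with probability at most $k^{-p}$.

Let $N_1$ be the number of surviving short chains. Let $N_2$ be the number of surviving chains that are either long, or short with a heavy root. By the choice of $k$,

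$$
\mathbb E N_1\le\frac{nQ}{k^{2r-1}}\le\frac{k^2}{L},\qquad
\mathbb E N_2\le\frac{nQ}{k^{2r}}+\frac{|H|\,Q}{k^{2r-1}}\le\frac{nQ+4r\,nQ^2}{k^{2r}}\le2k.
$$

Fix a coloring for which $LN_1/k+N_2\le3k$. Then $N_1\le3k^2/L$, and the set $W$ of roots of the chains counted by $N_2$ has size at most $3k$. From now on, survival refers to this coloring.

*Step 2: splitting the color classes.* The *load* of $B\subseteq H$ is the number of surviving short chains whose first pair lies in $B$. A uniformly random bipartition separates each pair with probability $1/2$. Hence any set can be split into two parts whose loads add up to at most half of its own.

Starting from the color classes, split in this way as long as some class has load greater than $k/L$. The total load is initially $N_1\le3k^2/L$, and each split lowers it by more than $k/(2L)$. There are thus at most $6k$ splits. We obtain a partition $\Pi$ of $H$ into at most $7k$ blocks, each of load at most $k/L$.

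*Step 3: coloring the light states.* We form a graph on the light states with two kinds of edges.

- For each chain whose pairs contain a light state, select one pair containing a light state. If both its states are light, make it an edge. Each light state is incident to at most $k$ such edges.
- For distinct light states $s,t$, draw an edge from $s$ to $t$ if $s$ is the root of a surviving short chain whose first pair lies in a block of $\Pi$ meeting $U(t)$. At most $L$ blocks meet $U(t)$, and each has load at most $k/L$. So at most $k$ such edges enter $t$.

Ignoring directions, any $q$ vertices span at most $3kq/2$ edges. Every nonempty subgraph therefore has a vertex of degree at most $3k$, and the graph has a proper coloring with $3k+1$ colors.

*Step 4: the partition.* Take the blocks of $\Pi$ together with the color classes of the light states. Make each state of $W$ a singleton. Let $\Psi$ be the common refinement of the result and $\Phi$. Its number of blocks is at most

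$$
4m\,(7k+3k+1+3k)\le56\,mk .
$$

Since $m=O(\ln n)$ and $L=O((\ln n)^2)$, this is within the stated bound.

Every chain tied by $\Psi$ is a surviving chain. Indeed, if its pairs contained a light state, the pair selected in Step 3 would join either a light state and a heavy one, or two light states of different colors. So its pairs lie in $H$, where $\Psi$ refines the coloring of Step 1.

Suppose $\Gamma^r(\Psi)$ is not the identity, and take $s,t$ from Lemma 4.4. They share a block, so $s\notin W$. This excludes the first alternative, and in the second it forces $s$ to be light. Then $t$ is light too. The first pair of the chain lies in a block of $\Pi$ meeting $U(t)$, so Step 3 placed an edge from $s$ to $t$. They therefore have different colors, a contradiction. $\square$

Theorems 3.2 and 4.5 together determine the first two exponents.

**Corollary 4.6.** *Up to polylogarithmic factors, $K_1(n)$ is $n^{1/3}$ and $K_2(n)$ is $n^{1/5}$.*

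They also describe how blocks can be traded for rounds.

**Corollary 4.7.** *Let $n$ be sufficiently large and $(\ln n)^{27}\le k<n$. The worst-case number of rounds of $\Gamma$ needed to reach bisimulation from the best partition with at most $k$ blocks, over MDPs with at most $n$ states, is $\Theta(\ln n/\ln k)$.*

*Proof.* Take $r=\lceil\ln n/\ln k\rceil$. Then $n^{1/(2r+1)}\le\sqrt k$ and $Cr^4(\ln n)^9\le C(\ln n)^{13}\le\sqrt k$. By Theorem 4.5, $r$ rounds suffice.

Conversely, suppose $r$ rounds always suffice. An MDP with $n$ different rewards shows that $r\ge1$. Since $h(r)\le3r$, Theorem 3.2 gives $n^{1/(3r)}<3k$, that is, $r>\ln n/(3\ln 3k)$. $\square$

## 5 Sensors in Partially Observable Markov Decision Processes

In the POMDP model of Castro *et al.* [2009], an observation is received on entering a state, so the initial state produces none. We now show that this convention changes the exponent.

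**Definition 5.1.** A **sensor** for an MDP assigns to each state and action a distribution over a finite set of observations, which is sampled when that state is entered by that action. It is **deterministic** if all these distributions are point masses. It is **faithful** if, for all $s,t$, we have $s\sim t$ exactly when the processes started in $s$ and $t$ generate the same distribution over reward-observation trajectories under every action sequence.

Thus a faithful sensor makes belief trajectory equivalence of the point beliefs $\delta_s,\delta_t$ coincide with bisimilarity of $s,t$.

A partition $\Psi$ defines a deterministic sensor that reports the block entered. Let $\Lambda(\Psi)$ be the resulting equivalence on initial states. As in Lemma 2.4, $s$ and $t$ are $\Lambda(\Psi)$-equivalent exactly when, for every action $a$, their reward distributions agree and $P(s,a)-P(t,a)$ is $\Psi$-null. In particular,

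$$
\Gamma(\Psi)=\Psi\cap\Lambda(\Psi).
$$

**Theorem 5.2.** *Every MDP with at most $n$ states, $n\ge2$, has a faithful deterministic sensor with $O(\sqrt n\,(\ln n)^3)$ observations. For some such MDP with one action, every faithful deterministic sensor has more than $\sqrt n/3$ observations.*

*Proof.* For the upper bound we again assume minimality. Join two distinct states by an edge if they lie in a common set $U(s)$. This graph has at most $nL^2/2$ edges. A graph with chromatic number $\chi$ has at least $\binom\chi2$ edges, so ours has a proper coloring with at most $L\sqrt n+1$ colors. Let $\Psi$ be the common refinement of this coloring and $\Phi$. It has $O(\sqrt n\,(\ln n)^3)$ blocks.

Suppose $\Lambda(\Psi)$ is not the identity. Then it is not a bisimulation. So for some $\Lambda(\Psi)$-equivalent $s,t$ and some action $a$, the $\Psi$-null vector $P(s,a)-P(t,a)$ has nonzero sum on a block of $\Lambda(\Psi)$. It then has nonzero sum on a block of the finer partition $\Gamma(\Psi)$. By Lemma 2.5, three states of $D(s,t)$ lie in one block of $\Psi$. By Lemma 4.1, $s$ and $t$ are close. So two of the three lie in $U(s)$ or two lie in $U(t)$, contradicting the choice of coloring.

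For the lower bound, let $k=\lfloor\sqrt n/3\rfloor$; we may assume $k\ge1$. Use the construction of Theorem 3.2 with $r=1$, but with $g=1$. It has $2+3k+\binom{3k}2\le n$ states. A deterministic sensor with at most $k$ observations is a coloring $\Psi$. By (3), the line $S_0$ has at least $3k$ monochromatic pairs, so two such pairs have the same color. Their vectors $y,y'$ differ by a $\Psi$-null vector, by (2) and Lemma 3.1(1). The corresponding states of $S_1$ are $\Lambda(\Psi)$-equivalent and not bisimilar. $\square$

An elementary genericity argument shows that determinism is essential here.

**Proposition 5.3.** *Every MDP has a faithful sensor with two observations.*

*Proof.* Work in the quotient, and emit observation $1$ with probability $q(u)$ on entering $u$. Choose $q\in[0,1]^S$ outside the finitely many hyperplanes orthogonal to the nonzero vectors $P(s,a)-P(t,a)$. Two distinct states of the quotient differ, for some action, in their reward or transition distributions. They therefore differ in the distribution of the first reward or of the first observation. After lifting the sensor to the original MDP, each state generates the same trajectory distributions as its class. $\square$

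## 6 Discussion and Future Work

We determined, up to polylogarithmic factors, how much deterministic observation is needed in the worst case for trajectories to capture bisimulation. The answer is $n^{1/2}$ blocks when the initial block is hidden, $n^{1/3}$ when it is visible, and $n^{1/5}$ when one further round of $\Gamma$ is allowed. The lower bounds come from transition distributions that lie on a line, whose affine dependencies stay invisible unless the states involved are colored apart. The upper bounds rest on the fact that the relevant differences between transition distributions can be covered by polylogarithmically many coordinates per state.

Our partitions are built from the model and its bisimulation quotient. They show what a well-designed observer can achieve, but they do not provide a way to find bisimulation in an unknown system. The results also concern exact equality of distributions, and give no bound on the number of sampled trajectories needed to detect a difference.

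For $r\ge3$ we have not determined the exponent. The first open case is $r=3$, where it lies between $1/8$ and $1/7$. We have also not optimized the logarithmic factors, and we do not know whether $K_1(n)=\Theta(n^{1/3})$. Finally, it would be interesting to know whether Corollary 4.7 extends to a constant number of blocks, as the result of Bassino *et al.* [2009] for deterministic automata suggests.
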